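# Volume-Law Entanglement at Depth $(\log N)^{1/d}$ in Log-Amplitude Convolutional Networks

Claude

*Autonomous unpublished manuscript*

Convolutional networks are widely used to represent many-body wave-functions, and their entanglement capacity is a basic measure of what they can represent. Levine, Sharir, Cohen and Shashua gave a lower bound on this capacity that is linear in the depth, so that $O(\sqrt N)$ parameters support a volume law for $N$ particles in two dimensions. We determine the capacity up to constant factors for cubic regions and stride-one convolutional arithmetic circuits with shared complex weights and global pooling, for any fixed spatial dimension $d$ and local dimension. Besides the known term, there is a term exponential in the volume of the receptive field. It is capped by the logarithm of the width when the network outputs the amplitude, but is attained at constant width when the network outputs the log-amplitude. In the latter case, $\Theta((\log N)^{1/d})$ parameters are necessary and sufficient for a volume law within this architecture, and a single state is nearly maximally entangled across all regions with a small boundary. For qubits, we also give an explicit volume-law network of depth $O(\log N)$ whose weights come from a fixed finite set. These results assume exact arithmetic, and we show that high precision cannot be avoided.

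*Introduction.–* A variational wave-function is useful only if it can accommodate the correlations of the system under study. For Tensor Networks this requirement is well understood, since entanglement is bounded by the bonds that cross a cut. For neural network wave-functions [1] no comparably simple rule is available, and each architecture calls for its own analysis.

Restricted Boltzmann Machines support volume law entanglement with $O(N)$ parameters [2]. For convolutional networks, the central result is due to Levine, Sharir, Cohen and Shashua [3], who built on [4]. In $d=1,2$ dimensions, they showed that an overlapping Convolutional Arithmetic Circuit (ConvAC) of depth $L$ and kernel side $K$ supports entanglement

$$\Omega\big(\min\{\alpha^d,\ KL\,\alpha^{d-1}\}\big)\tag{1}$$

for a region of side $\alpha$. A volume law follows once the receptive field is comparable to the region, which costs $O(\sqrt N)$ parameters in 2D. To our knowledge this remains the best published bound for the architecture (see the review [5]).

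Later work has drawn attention to the last stage of the network. Ju *et al.* [6] observed that a shallow convolutional state depends on a configuration only through its counts of local patterns. Wang, Paul and Fu [7] showed that a non-linear decoder can generate high entanglement from few latent variables, given unrestricted encoders for the two sides of a fixed cut. Paul [8] bounded entanglement by the number of non-linear units, under analyticity and boundedness assumptions. These works do not determine what a small, local, weight-sharing encoder can achieve.

In this paper we answer that question. The proof of Eq. (1) pairs particles that share a receptive field. We show that global pooling provides a second route across the cut, which carries the histogram of patterns in the bulk of the region. We obtain matching upper and lower bounds, both for the amplitude read-out of [3] and for the log-amplitude read-out customary in numerical work [6, 9]. With the latter, the architecture of [3] reaches a 2D volume law with $O(\sqrt{\log N})$ parameters in exact arithmetic.

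*Convolutional networks as wave-functions.–* Particles occupy the lattice $\Lambda=[n]^d$, with $N=n^d$ and local dimension $M\ge2$. Throughout, $c,C>0$ and all implied constants depend only on $d$ and $M$.

Let $I$ be a set of $K\ge2$ consecutive integers containing $0$. For a configuration $s\in[M]^\Lambda$, let $h^0_x$ be the one-hot vector of $s_x$. The overlapping ConvAC [3, 4] computes

$$h^l_x=\bigodot_{j\in I^d}\big(W^{l,j}h^{l-1}_{x+j}+b^{l,j}\big),\qquad x\in\Lambda,\ l\in[L],$$

where $\odot$ is the entry-wise product and activations outside $\Lambda$ are zero. It ends with global product pooling and a linear output:

$$w_x=Wh^L_x+\beta,\qquad y(s)=\sum_{k}t_k\prod_{x\in\Lambda}w_{x,k}.\tag{2}$$

The vectors $h^l_x$ $(l\geq1)$ and $w_x$ have at most $r$ channels. All weights are shared between positions, and are complex unless stated otherwise. The *amplitude read-out* is the state $\psi(s)\propto y(s)$, and the *log-amplitude read-out* is $\psi(s)\propto e^{y(s)}$.

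We write $S_A$ for the von Neumann entanglement entropy between $A$ and $B=\Lambda\setminus A$. The side of the receptive field, and the number of patterns that can fill it, are

$$\ell=L(K-1)+1,\qquad Q=M^{\ell^d}.$$

*Entanglement capacity of overlapping networks.–* Our main result replaces Eq. (1) by a two-sided estimate.

**Theorem 1** *(proof in supplementary material) Let $r\ge2$, and let $A\subset\Lambda$ be a cube of side $\alpha$ with $|A|\le|B|$. Define*

$$\mathcal B=\min\{\alpha^d,\ \ell\alpha^{d-1}\},\qquad \mathcal H=Q\log\big(1+\alpha^d/Q\big).$$

*Then the supremum of $S_A$ over the network weights is*

$$\begin{aligned}&\Theta\big(\mathcal B+\min\{\mathcal H,\log r\}\big)&&\text{for the amplitude read-out},\\ &\Theta\big(\mathcal B+\mathcal H\big)&&\text{for the log-amplitude read-out}.\end{aligned}$$

*In the first case, real weights suffice if $\mathcal B\ge\log N$ or $r\ge N^2$.*

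The term $\mathcal B$ is the bound of Eq. (1). The first line therefore identifies exactly when that bound is tight in its original setting, and supplies the missing term otherwise. Since $\mathcal H\ge\min\{\alpha^d,Q\}\log2$, the second line gives, at constant width,

$$\Omega\Big(\min\big\{\alpha^d,\ KL\,\alpha^{d-1}+M^{(L(K-1)+1)^d}\big\}\Big).$$

The linear dependence on depth has become exponential in $L^d$.

*Near-maximal entanglement with a single channel.–* Once $Q$ is much larger than $N$, the optimal coefficient can be reached as well, by one state for many regions. Consider the single-channel ConvAC with log-amplitude read-out

$$h^l_x=\prod_{j\in I^d}\big(h^{l-1}_{x+j}+b^{l,j}\big),\qquad \psi(s)\propto\exp\Big[it\prod_{x\in\Lambda}(h^L_x+\beta)\Big].\tag{3}$$

Here $h^0_x=s_x$, which is a linear function of the one-hot input. There are $LK^d+2$ free parameters. We also treat a conventional counterpart, with sum pooling followed by one non-linear unit:

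$$h^l_x=\tanh\sum_{j\in I^d}W^{l,j}h^{l-1}_{x+j},\qquad \psi(s)\propto\exp\Big[it\tanh\Big(\beta'+\sum_{x\in\Lambda}\tanh(h^L_x+\beta)\Big)\Big].\tag{4}$$

Let $\partial A$ be the set of nearest-neighbor edges of $\mathbb Z^d$ with exactly one end in $A$.

**Theorem 2** *(proof in supplementary material) Assume $\varepsilon:=\sqrt{MN/Q}\le1/3$. There are positive integers $b^{l,j},\beta$ such that, for $t$ uniform in $[0,2\pi]$, with probability at least $1-1/N$ the state (3) obeys*

$$S_A\ge(1-3\varepsilon)|A|\log M-C\ell^d|\partial A|$$

*simultaneously for all $A\subset\Lambda$ with $|A|\le N/2$. The same holds for both (3) and (4) for almost every real choice of the parameters other than $t$, if $t$ is uniform in $[0,T]$ and $T$ is large enough in terms of that choice and $N$.*

Taking $K=3$ and the least $L$ with $Q\ge MN^3$ gives $S_A\ge|A|\log M-O(|\partial A|\log N)$ at depth $O((\log N)^{1/d})$. The onset of the volume law is sharp.

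**Corollary 1** *Let $A$ be a cube with $\Omega(N)\le|A|\le N/2$, and let $N\to\infty$. If $Q/N\to0$, then $S_A=o(N)$ for either read-out and any width. If $Q/N\to\infty$, a single channel with log-amplitude read-out attains $S_A=(1-o(1))|A|\log M$. Hence, for networks of the form (2) with log-amplitude read-out, $\Theta((\log N)^{1/d})$ parameters are necessary and sufficient for a volume law.*

For example, take $1000\times1000$ qubits and three $3\times3$ layers. With its 29 free parameters, the state (3) can exceed 96% of the maximal entropy between the two halves of the lattice. With the amplitude read-out, a single-channel network of this size stays below 4%.

*An explicit network with small weights.–* The integers in theorem 2 may be long, and $t$ is random. At logarithmic depth, a volume law can be obtained without either feature.

**Theorem 3** *(proof in supplementary material) Let $M=2$, $I=\{-1,0,1\}$, and $C\le\alpha\le(N/2)^{1/d}$. There is an explicit ConvAC with $O(1)$ channels and $O(\log N)$ layers whose log-amplitude read-out obeys $S_A\ge c\alpha^d$ for every cube $A\subset\Lambda$ of side $\alpha$. Its single output weight is $2\pi i$, and all its other weights and biases lie in $\{0,\pm1,\tfrac12,2\}$.*

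This network is specified by $O(\log N)$ bits. In 1D, for $\alpha=\Omega(N)$, its depth is optimal up to a constant by corollary 1.

*Discussion.–* Entanglement in a globally pooled network has two sources. Receptive fields that straddle the cut contribute $\mathcal B$, and the pooled histogram contributes up to $\mathcal H$. The second source requires a read-out that does not factorize over positions. Sum pooling followed directly by an exponential does factorize, and is limited to $O(\mathcal B)$. The one extra unit in Eq. (4) removes this limit.

The saving is in parameters and depth, and it is paid for in precision. Suppose that pooling is accumulated in lexicographic order in registers of $p$ bits in total, and consider the region $x_1\le n/2$. Fix the $\ell-1$ lattice planes on each side of the cut. The register content halfway is then a function of $A$, and the output is a function of that content and of $B$. Thus $S_A\le p\log2+2\ell n^{d-1}\log M$, and a volume law with $\ell=o(n)$ needs $p=\Omega(N)$.

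Our results concern representation, and say nothing about training. We leave open whether weights from a fixed finite set can reach the depth $O((\log N)^{1/d})$ when $d\ge2$.

---

[1] G. Carleo and M. Troyer, "Solving the quantum many-body problem with artificial neural networks," Science **355**, 602 (2017).

[2] D.-L. Deng, X. Li, and S. Das Sarma, "Quantum entanglement in neural network states," Phys. Rev. X **7**, 021021 (2017).

[3] Y. Levine, O. Sharir, N. Cohen, and A. Shashua, "Bridging many-body quantum physics and deep learning via tensor networks," arXiv:1803.09780, theorem 3; published as "Quantum entanglement in deep learning architectures," Phys. Rev. Lett. **122**, 065301 (2019), theorem 1 and corollary 1.

[4] O. Sharir and A. Shashua, "On the expressive power of overlapping architectures of deep learning," ICLR (2018).

[5] H. Lange, A. Van de Walle, A. Abedinnia, and A. Bohrdt, "From architectures to applications: A review of neural quantum states," arXiv:2402.09402.

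[6] Y. Ju, S. S. Alam, J. Minoff, F. Anselmi, H. Pu, and A. Patel, "Interpreting convolutional neural networks' low dimensional approximation to quantum spin systems," arXiv:2210.00692.

[7] T. Wang, N. Paul, and L. Fu, "Entangling power of neural networks," arXiv:2608.05293.

[8] N. Paul, "Bound on entanglement in neural quantum states," Phys. Rev. Lett. **136**, 120403 (2026).

[9] A. Szabó and C. Castelnovo, "Neural network wave functions and the sign problem," Phys. Rev. Research **2**, 033075 (2020).

[10] P. Whittle, "Some distribution and moment formulae for the Markov chain," J. R. Stat. Soc. B **17**, 235 (1955).

[11] Y. Baryshnikov, J. Duda, and W. Szpankowski, "Types of Markov fields and tilings," IEEE Trans. Inf. Theory **62** (2016).

[12] E. Mossel and N. Ross, "Shotgun assembly of labeled graphs," arXiv:1504.07682.

[13] C. H. Bennett, H. J. Bernstein, S. Popescu, and B. Schumacher, "Concentrating partial entanglement by local operations," Phys. Rev. A **53**, 2046 (1996).

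[14] Y. Nakata, P. S. Turner, and M. Murao, "Phase-random states," Phys. Rev. A **86**, 012301 (2012).

[15] M. Zaheer *et al.*, "Deep sets," NeurIPS (2017).

[16] T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," NeurIPS (2023).

[17] E. N. Gilbert, "Synchronization of binary messages," IRE Trans. Inf. Theory **6**, 470 (1960).

[18] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," SIAM J. Comput. **17**, 230 (1988).

## SUPPLEMENTARY MATERIAL

### A. Pattern Histograms

A *window* is a cube of side $\ell$ in $\mathbb Z^d$. For $X\subset\Lambda$, define its *core*

$$X^\circ=\{x\in X:\ x+\{-(\ell-1),\dots,\ell-1\}^d\subset X\}.$$

Every window that meets $X^\circ$ lies in $X$, and is the receptive field of one site. The *$X$-histogram* of a configuration is the multiset of patterns in these windows. For a cube $X$ of side at most $\alpha$, we have $|X\setminus X^\circ|\le2d\mathcal B$.

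Put $F(v)=Q\log(1+v/Q)$. This function is increasing, concave and 1-Lipschitz, and $\min\{v,Q\}\log2\le F(v)\le v$.

A network can be *shrunk* to any receptive side $1\le\ell'\le\ell$ by setting superfluous factors to 1. The claims below are unaffected if the kernel size then varies between layers.

**Claim 1** *For either read-out, $S_A\le|A\setminus A^\circ|\log M+CF(|A|)$. For the amplitude read-out, also $S_A\le|A\setminus A^\circ|\log M+\log r$.*

*Proof.* Arrange the amplitudes in a matrix whose rows are the configurations of $A$. A row is determined by the spins on $A\setminus A^\circ$ and the $A$-histogram. The rank is therefore at most $M^{|A\setminus A^\circ|}\binom{|A|+Q}{Q}$. If $Q\le|A|$, the logarithm of the binomial coefficient is at most $F(|A|)+Q\le CF(|A|)$. If $Q>|A|$, then $S_A\le|A|\log M\le CF(|A|)$ directly.

For the second bound, fix the spins on $A\setminus A^\circ$. Each of the $r$ products in Eq. (2) then splits into a function of $A^\circ$ times a function of $B$. The total rank is at most $rM^{|A\setminus A^\circ|}$. □

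For lower bounds, we need the histogram of a random configuration to be informative. Let $P_X(s)$ be the probability that resampling $s$ uniformly on $X^\circ$ leaves the $X$-histogram unchanged. It depends only on the spins in $X$. The counting below adapts the classical enumeration of Markov types [10]. Types of lattice fields are studied in [11], and reconstruction from patches in [12].

**Claim 2** *Let $s$ be uniformly random.*

*(i) With probability at least $1/2$, $\ \log P_X(s)\le-cF(|X|)+C|X\setminus X^\circ|$.*

*(ii) With probability at least $1-\varepsilon$, $\ P_X(s)\le M^{-|X^\circ|+\varepsilon|X|}$, where $\varepsilon=\sqrt{MN/Q}$.*

*Proof.* Both parts are trivial for an empty core. Otherwise, let $V$ be the number of windows meeting $X^\circ$. Order sites lexicographically, and order these windows by their last sites. Distinct windows have distinct last sites, all in $X$, and every core site is a last site. Hence $|X^\circ|\le V\le|X|$.

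The *context* of a window is its pattern with the last site omitted. Let $V_\omega$ count the windows with context $\omega$. For each $\omega$, list the last symbols of these windows in order.

These lists and the spins on $X\setminus X^\circ$ determine the core. To see this, process the windows in order. Each site in the current context either lies outside the core or is the last site of an earlier window. The context is thus known, and the last symbol is the next unread entry of its list.

The histogram fixes the symbol counts in each list. Let $\mu(v)$ be the largest probability of a vector of symbol counts in $v$ uniform draws from $[M]$. At most $\prod_\omega M^{V_\omega}\mu(V_\omega)$ families of lists fit the histogram, so

$$P_X(s)\le M^{V-|X^\circ|}\prod_\omega\mu(V_\omega).\tag{5}$$

Next, two distinct windows have equal contexts with probability exactly $M/Q$, even if they overlap. Indeed, let their displacement be $z$, lexicographically positive. Taken in increasing order of $x$, each of the $\ell^d-1$ conditions $s_{x+z}=s_x$ involves a site $x+z$ absent from all earlier conditions. With $\lambda=MV/Q$, it follows that

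$$\mathbb E\sum_\omega V_\omega(V_\omega-1)\le\lambda V.\tag{6}$$

For (ii), let $V'$ count the windows whose context is repeated. By Eq. (6), $\mathbb EV'\le\varepsilon^2V$, so $V'\le\varepsilon V$ with probability at least $1-\varepsilon$. Since $\mu(1)=1/M$, Eq. (5) gives $P_X\le M^{V'-|X^\circ|}$.

For (i), Eq. (6) gives $\sum_\omega V_\omega^2\le2(1+\lambda)V$ with probability at least $1/2$. On this event, at least $V/2$ windows have a context with $V_\omega\le4(1+\lambda)$. Since $\log(1+v)/v$ is decreasing,

$$\sum_\omega\log(1+V_\omega)\ge\frac{V\log(5+4\lambda)}{8(1+\lambda)}\ge\frac{Q\log(1+\lambda)}{16M}\ge\frac{F(V)}{16M}.$$

The middle inequality follows by treating $\lambda\le1$ and $\lambda\ge1$ separately. Stirling's formula, together with $\mu(v)<1$ for $v\ge1$, gives $-\log\mu(v)\ge c\log(1+v)$. Substitute in Eq. (5) and use $F(V)\ge F(|X|)-|X\setminus X^\circ|$. □

### B. From Histograms to Entanglement

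We use the standard fact that projective measurements within $A$ and within $B$ cannot increase the average entanglement entropy of a pure state [13].

Fix $X\subset A$ and $Y\subset B$. Write $s=(a,b,f)$ for the spins on $X^\circ$, on $Y^\circ$, and elsewhere. Call a random real function $\phi$ *$\eta$-separating* if the mixed difference

$$\Delta=\phi(a,b,f)-\phi(a',b,f)-\phi(a,b',f)+\phi(a',b',f)$$

satisfies $|\mathbb Ee^{i\Delta}|\le\eta$ whenever, given $f$, the assignments $a,a'$ have different $X$-histograms and $b,b'$ have different $Y$-histograms. The next claim is a purity calculation of the kind used for random-phase states [14].

**Claim 3** *Let $\psi\propto e^{i\phi}$ with $\phi$ $\eta$-separating. Suppose that for uniform $s$, the events $P_X\le e^{-k}$ and $P_Y\le e^{-k}$ hold together with probability at least $\theta>0$. Then there is a random variable $Z\in(0,1]$, determined by $\phi$, such that*

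$$S_A\ge\theta\log(1/Z)-1,\qquad \mathbb EZ\le2e^{-k}+\eta.$$

*Proof.* Measure $f$ and the two events. Each of these measurements acts within $A$ or within $B$, and $f$ is uniformly distributed. Let $\Psi_f(a,b)$ equal $M^{-(|X^\circ|+|Y^\circ|)/2}e^{i\phi(a,b,f)}$ when both events hold, and $0$ otherwise. Put

$$p_f=\operatorname{Tr}\Psi_f\Psi_f^\dagger,\qquad Z_f=\operatorname{Tr}(\Psi_f\Psi_f^\dagger)^2.$$

Let $p\ge\theta$ and $Z\le1$ be their averages over $f$.

Given $f$, both events occur with probability $p_f$. The entropy is then at least the second Rényi entropy $\log(p_f^2/Z_f)$. The log-sum inequality and the convexity of $p\log p$ give

$$S_A\ge\mathbb E_f\,p_f\log\frac{p_f^2}{Z_f}\ge p\log\frac pZ+p\log p\ge\theta\log\frac1Z-1.$$

Finally, $Z_f$ is the average over $(a,a',b,b')$ of $e^{i\Delta}$ times the indicator that all four assignments satisfy their events. Terms in which $a,a'$ share a histogram contribute at most $e^{-k}$ in modulus, and likewise for $b,b'$. Every other term has expectation of modulus at most $\eta$. □

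One channel suffices for separation. That a single pooled number can encode a multiset over a finite alphabet is known from [15, 16].

**Claim 4** *There are positive integers $b^{l,j}\le Q^2$ and $\beta$ for which the phase in Eq. (3), with $t$ uniform in $[0,2\pi]$, is $0$-separating for all disjoint $X,Y$. For almost all real parameters and $t$ uniform in $[0,T]$, the phases in Eqs. (3) and (4) are $\eta$-separating for all disjoint $X,Y$, with $\eta\to0$ as $T\to\infty$.*

*Proof.* Consider Eq. (3). We choose the biases layer by layer, so that $h^l_x$ is an injective function of the spins in its receptive field whenever that field lies in $\Lambda$.

By induction, different patterns give different tuples $z_j=h^{l-1}_{x+j}$. They therefore give different multilinear polynomials $\prod_j(z_j+b^{l,j})$ in the biases. The product of all pairwise differences is a non-zero polynomial of degree less than $Q^2$ in each variable. It is non-zero almost everywhere, and also at some point with coordinates in $[Q^2]$.

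Different multisets of at most $N$ patterns now give different polynomials $\prod(h^L+\beta)$ in $\beta$. For all but finitely many $\beta$, their values are distinct and no factor $h^L_x+\beta$ vanishes at any site. Splitting the sites according to whether their window meets $X^\circ$, meets $Y^\circ$, or meets neither, we get

$$\phi=t\,\gamma(f)\,u(a,f)\,v(b,f),\qquad \Delta=t\,\gamma\,(u-u')(v-v').$$

When both histograms differ, $\Delta/t\ne0$. For integer parameters $\Delta/t$ is an integer, so $\mathbb Ee^{i\Delta}=0$. For real parameters it takes finitely many values, so $\mathbb Ee^{i\Delta}\to0$ uniformly as $T\to\infty$.

For Eq. (4), a generic linear form is injective on a finite set and $\tanh$ is injective, so $h^L_x$ again determines its pattern. A non-trivial linear combination of distinct real translates of $\tanh$ has a complex pole, and hence only countably many real zeros. So, for almost every $\beta$, different histograms have different pooled sums.

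Thus $\phi=t\tanh(\beta'+\gamma+u+v)$, with $u\ne u'$ and $v\ne v'$ when both histograms differ. The largest of the four arguments in $\Delta$ occurs only once. By the same fact about translates, $\Delta/t\ne0$ for almost every $\beta'$, and we conclude as before. □

### C. Entanglement Scaling in Globally Pooled Networks

*Proof (of theorem 1).* The upper bounds follow from claim 1.

For the lower bounds, put $\kappa=(2^{1/d}-1)/2$ and $\alpha_1=\lceil\kappa\alpha\rceil\le\alpha$. Since $n\ge2^{1/d}\alpha$, at least $\alpha_1$ lattice planes lie beyond one of the two faces of $A$ normal to $e_1$. In particular, both $A$ and $B$ contain a cube of side $\alpha_1$.

We first attain $c\mathcal B$. With other weights we then attain $cG-C\mathcal B$, where $G$ is $\mathcal H$ or $\min\{\mathcal H,\log r\}$ according to the read-out. The larger of the two bounds is $\Omega(\mathcal B+G)$. Additive constants are absorbed into $C\mathcal B$, since $\mathcal B\ge1$.

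*The boundary term.* This is the pairing idea of [3, 4], which we carry out for the entropy. Let $g=\min\{\ell-1,\alpha_1\}$. Let $\sigma_x$ indicate $s_x=1$, with $\sigma_x=0$ outside $\Lambda$. Choose $j_l\le0\le j'_l$ in $I$ with $\sum_l(j'_l-j_l)=g$ and $j_L\ne j'_L$.

Two channels shift copies of $\sigma$ by $j_le_1$ and $j'_le_1$ in layer $l$, and the last layer multiplies the shifted copies. The result $z_x\in\{0,1\}$ satisfies $\sum_xz_x=\sum_x\sigma_x\sigma_{x+ge_1}$.

With $w_x=1-2z_x$, the amplitude read-out is $(-1)^{\sum_x z_x}$. With $w_x=1+\delta z_x$ and output weight $i\pi/\delta$, the log-amplitude read-out tends to the same state as $\delta\to0$, up to a global phase.

Measure all spins except those in the two $g\times\alpha^{d-1}$ slabs adjoining the chosen face. Up to local signs, what remains is a product of $g\alpha^{d-1}$ pairs across the cut, each with amplitudes $(-1)^{\sigma\sigma'}$. Each pair has Schmidt rank 2, and hence a positive entropy depending only on $M$. Thus $S_A\ge c\mathcal B$.

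*The histogram term, log-amplitude read-out.* Take cubes $X\subset A$ and $Y\subset B$ of side $\alpha_1$. By concavity, $F(\alpha_1^d)\ge\kappa^d\mathcal H$. By claims 2(i) and 4, claim 3 applies with $\theta=1/4$, $\eta=0$ and $k=c\mathcal H-C\mathcal B$. Choosing $t$ with $Z\le\mathbb EZ$ gives the bound.

*The histogram term, amplitude read-out.* We may assume $r\ge2M$, since otherwise $\log r=O(\mathcal B)$. Shrink the network to the largest $\ell'\le\ell$ with $Q':=M^{\ell'^d}\le r$, and define windows and $F'$ using $\ell'$. Choose a prime $q\in(r/2,r]$, which is odd.

Each layer can compute the one-hot vector of the pattern in its receptive field, because the indicator of a pattern is the product of the indicators of its sub-patterns. This vector is zero when the field leaves $\Lambda$.

Draw $z(p)\in\{0,\dots,q-1\}$ independently and uniformly for each pattern $p$. Let $U(s)$ be the sum of $z(p)$ over the windows in $\Lambda$. For $0\le k<q$, let $w_{x,k}$ equal $e^{2\pi ikz(p)/q}$ on pattern $p$, and $1$ on the zero vector. This is an affine function of the one-hot vector.

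The pooled channels are $e^{2\pi ikU/q}$, so the output can be any function of $U$ modulo $q$. Take it to be $e^{i\phi}$ with $\phi=2\pi\tau U^2/q$, where $\tau$ is independent and uniform modulo $q$. Then

$$\Delta=\frac{4\pi\tau}{q}(U_X-U_X')(U_Y-U_Y'),$$

where $U_X$ and $U_Y$ are the contributions of the two histograms to $U$.

Let $X\subset A$ and $Y\subset B$ be cubes of side $\alpha_2=\min\{\alpha_1,\lfloor(r/2)^{1/d}\rfloor\}$. All histogram entries are smaller than $q$, so distinct histograms are distinct modulo $q$. Each of the two differences in $\Delta$ therefore vanishes modulo $q$ with probability $1/q$. Averaging over $\tau$ shows that $\phi$ is $(2/q)$-separating. Claims 2(i) and 3 yield weights with

$$S_A\ge c\min\{F'(\alpha_2^d),\log r\}-C\mathcal B.$$

It remains to check that $F'(\alpha_2^d)\ge c\min\{\mathcal H,\log r\}$.

- If $\alpha_2<\alpha_1$, then $F'(\alpha_2^d)\ge\log(1+\alpha_2^d)\ge c\log r$.
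- If $\alpha_2=\alpha_1$ and $\ell'=\ell$, then $F'(\alpha_2^d)\ge\kappa^d\mathcal H$.
- If $\alpha_2=\alpha_1$ and $\ell'<\ell$, then $r<(Q')^{2^d}$, so $Q'\ge c\log r$. Now use $F'(\alpha_1^d)\ge\min\{Q',\alpha_1^d\}\log2$ and $\mathcal H\le\alpha^d$.

*Real weights.* For the amplitude read-out, the boundary construction is real. It suffices if $r<N^2$ and $\mathcal B\ge\log N$, or if $r<4M^2$.

In the remaining case $r\ge\max\{N^2,4M^2\}$, form the preceding state $\psi$ with $\lfloor\sqrt r\rfloor$ in place of $r$. The integer $U$ takes at most $Nq\le r$ values. By polynomial interpolation, the real pooled channels $2^{kU}$, $0\le k<Nq$, span all real functions of $U$. These include $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$.

If $\rho$ is the reduced state of $\psi$, then $(\rho+\bar\rho)/2$ is a mixture of the reduced states of these two parts. By concavity its entropy is at least $S_A(\psi)$. Mixing two states adds at most $\log2$ to their average entropy, so one part has entropy at least $S_A(\psi)-\log2$. □

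*Proof (of theorem 2).* By claim 4, we may assume that the phase is $\eta$-separating for all disjoint $X,Y$, with $\eta\le M^{-N}$. Fix a non-empty $A$ with $|A|\le N/2$, and take $X=A$ and $Y=B$.

For any region $R$ and $x\in R\setminus R^\circ$, the cube of side $2\ell-1$ centered at $x$ contains an edge of $\partial R$. Hence $|R\setminus R^\circ|\le(2\ell)^d|\partial R|$. Moreover,

$$|\partial B|\le|\partial A|+2dN/n\le|\partial A|+4d|B|/n.$$

Set $\delta=4d(2\ell)^d/n$. For both $R=A$ and $R=B$ we obtain

$$|R^\circ|-\varepsilon|R|\ge(1-\varepsilon-\delta)|R|-(2\ell)^d|\partial A|.$$

Define $k_A=\big[(1-\varepsilon-\delta)|A|-(2\ell)^d|\partial A|\big]\log M$. If $1-\varepsilon-\delta\ge0$, then claim 2(ii) and $|B|\ge|A|$ show that the independent events $P_A\le e^{-k_A}$ and $P_B\le e^{-k_A}$ each have probability at least $1-\varepsilon$. Otherwise $k_A<0$ and both events are certain. Claim 3 therefore gives

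$$S_A\ge(1-\varepsilon)^2\log(1/Z_A)-1,\qquad \mathbb EZ_A\le3e^{-k_A}.$$

A finite set is determined by its edge boundary, so at most $(2dN)^j$ sets $A\subset\Lambda$ have $|\partial A|=j$. Markov's inequality and a union bound show that

$$Z_A\le3e^{-k_A}(2dN^2)^{|\partial A|}\quad\text{for all }A,$$

except with probability at most $\sum_{j\ge2}N^{-j}\le1/N$.

Every lattice line in direction $e_1$ that meets $A$ contains at least two edges of $\partial A$. Thus $|A|/n\le|\partial A|/2$, and $\delta|A|\le C\ell^d|\partial A|$. Also $\log N\le\ell^d\log M$ and $(1-\varepsilon)^3\ge1-3\varepsilon$. Substituting these bounds proves the theorem. □

*Proof (of corollary 1).* If $Q/N\to0$, then $\ell^d=O(\log N)$, and both terms in the first bound of claim 1 are $o(N)$. If $Q/N\to\infty$, shrink the network if necessary so that $\ell^d=O(\log N)$ while still $Q/N\to\infty$. Then apply theorem 2 with $|\partial A|=O(n^{d-1})$.

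A volume law thus forces $\ell=\Omega((\log N)^{1/d})$, and the kernels contain at least $LK^d\ge\ell$ parameters. The network (3) with $K=3$ attains this order. □

In the numerical example, $\ell=7$ and $\varepsilon<10^{-4}$, and each half has a core of $488\cdot988=482144$ sites. Claims 2(ii), 3 and 4 give more than $481000$ of the possible $500000$ bits. For a single-channel amplitude read-out, claim 1 gives at most $17856$ bits.

### D. The Explicit Construction

*Proof (of theorem 3).* Label the spins by $0$ and $1$. With $\alpha_1$ as above, let $m$ be the largest integer with $2^{14}m2^m\le\alpha_1^d$. Put $D=2^m$ and $J=mD$. Then $J$ is even, $J\le N$, and $J=\Theta(\alpha^d)$.

*Records.* Choose $k$ with $16m\le2^k<32m$. Let $\mathcal C$ be the set of $m$-bit words without $k$ consecutive zeros. A union bound gives $|\mathcal C|\ge15D/16$. A *record* is a segment of $\Lambda$ in direction $e_1$ that reads

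$$0^k\,1\,a\,1\,v\,1,\qquad a,v\in\mathcal C.$$

We call $a$ its address and $v$ its value, and read both as binary integers. For large $\alpha$, its length $\nu=k+2m+3$ satisfies $2m\le\nu\le4m$ and $2\nu\le\alpha_1$.

As in Gilbert's synchronizing codes [17], distinct records cannot overlap, because a record contains $0^k$ only at its start and ends in $1$. Consequently, changing a value within $\mathcal C$ neither creates nor destroys a record.

Let $z_x=v\,2^{ma}$ if a record starts at $x$, and $z_x=0$ otherwise. Then $0\le z_x<2^J$. The network will compute

$$w_x=2^8(1+\delta z_x),\qquad\delta=2^{-4N-J/2}.$$

*The network.* One layer can carry a channel unchanged, shift it, or form an affine combination of channels at one site. Two layers can multiply channels $R,R'$ at one site: first store $R'_{x-e_1}$ at $x$, then multiply $R_x$ by the value stored at $x+e_1$. This is exact except on the face $x_1=n$, where it returns $0$.

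Compute the indicator $\rho_x$ that $k$ zeros start at $x$, by iterating $\rho_x\leftarrow(1-s_x)\rho_{x+e_1}$ from $\rho_x=1-s_x$. Then shift the channels $s$ and $\rho$ repeatedly, so that each site reads their values at offsets $0,\dots,\nu-1$. While reading, each site updates three registers.

- The first is a product of indicators. It checks that $\rho=1$ at offset $0$ only and that the three separators are $1$. It ends as the indicator of a record, and vanishes if the segment leaves $\Lambda$.
- The second starts at $0$ and applies $R\leftarrow2R+s$ along the value field, giving $v$.
- The third starts at $1$ and applies $R\leftarrow R^2(1+s)$ along the address field, giving $2^a$.

A further $O(m)$ multiplications give $z_x$. Binary powering of $\frac12$ gives $\delta$ in $O(\log N)$ steps, and a last multiplication gives $\delta z_x$.

The registers of one site never enter the arithmetic of another, so errors stay on the face $x_1=n$. There the last multiplication returns $0$, which is the correct value. Adding $1$ and doubling eight times gives $w_x$. The width, depth and weights are as claimed.

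*The phase.* Let $E_j$ be the $j$th elementary symmetric polynomial in the $z_x$. Then

$$\frac y{2\pi i}=2^{8N}\sum_{j\ge0}\delta^jE_j.$$

The terms $j=0,1$ are integers, and the term $j=2$ is $E_2/2^J$. We have $\delta^jE_j\le\zeta^j/j!$ with $\zeta=\delta N2^J\le N2^{-7N/2}\le1$. The remaining terms therefore sum to at most $2^{8N}\zeta^3$. So every amplitude $e^y$ has modulus one, and lies within $\xi=2\pi N^32^{-5N/2}$ of $e^{2\pi iE_2/2^J}$.

*Most addresses occur.* The measured configuration is uniformly distributed. Each of $A$ and $B$ contains at least $\alpha_1^d/(4\nu)\ge2^{10}D$ disjoint segments of length $2\nu$. Records starting at the first $\nu$ positions of a segment are mutually exclusive. A segment therefore contains a record with a given address $a\in\mathcal C$ with probability at least

$$\nu\,2^{-k-3}|\mathcal C|/D^2\ge1/(256D).$$

That address is absent from a given side with probability at most $e^{-4}<1/16$. Counting also the words outside $\mathcal C$, at most $D/8$ addresses are absent on average. By Markov's inequality and independence, with probability at least $1/4$ each side contains at least $3D/4$ addresses.

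*The entropy.* On each side, select the first record contained in that side for every address that occurs there. Call two configurations of the side equivalent if they differ only by replacing selected values with other words of $\mathcal C$. Such replacements preserve all record positions and addresses, so this is an equivalence relation. Measure the equivalence class on each side, and suppose that the event of the previous paragraph holds.

Only the selected $z_x$ now vary. Their sums $u_A$ and $u_B$ lie in $[0,2^J)$ and determine the selected values, which are their digits in base $2^m$. Each sum takes at least $|\mathcal C|^{3D/4}\ge2^{3(m-1)D/4}$ values.

Furthermore, $E_2$ equals $u_Au_B$ plus a function of $u_A$ plus a function of $u_B$. Up to row and column phases and an entry-wise error $\xi$, the amplitude matrix is thus a submatrix of the Fourier matrix $(e^{2\pi iu_Au_B/2^J})$. As in the two-source bound of [18], we use that such a submatrix has operator norm at most $2^{J/2}$. After normalization, the largest Schmidt coefficient is at most

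$$2^{J/2-3(m-1)D/4}+\xi\le2^{1-(m-3)D/4},$$

where we used $J\le N$ and that $N$ is large. The entropy is at least minus twice the logarithm of this coefficient. Averaging over the measurement outcomes gives

$$S_A\ge\frac14\Big(\frac{(m-3)D}2-2\Big)\log2\ge c\alpha^d.\qquad\square$$
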